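\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vspan}{span}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ox}{\otimes}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{A Non-Measurable Classification of Quantum Channels with No
  Zero-Error Classical Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
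  Two quantum channels that cannot send one bit without error, however
  often each is used, may be able to do so together. For the usual
  quantum capacity, such superactivation is explained by a meeting of two
  kinds of noise, each kind being a class of zero-capacity channels that
  is closed under tensor products. We ask how many such classes are
  needed to cover all finite-dimensional channels with no zero-error
  classical capacity. Using the axiom of choice, we prove that countably
  many suffice. Finitely many do not: we give an explicit circle of
  channels $\cE_x$ with eight-dimensional input, such that $C_0(\cE_x)=0$
  for all but countably many $x$, whilst $Q_0(\cE_x\ox\cE_y)>0$ whenever
  $x-y$ is a non-zero dyadic rational modulo one. Every countable
  classification therefore produces a Vitali set. Countably many
  \emph{Borel} classes suffice if and only if the input dimension is at
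  most three. If set theory is consistent, the existence of a countable
  classification is independent of the Zermelo--Fraenkel axioms with
  dependent choice.
\end{abstract}


\section{Introduction}
A noisy channel has positive zero-error capacity if, given enough uses,
it can convey one of two messages with no possibility of
confusion~\cite{Shannon}. A classical channel can fail at this in only
one way: every two inputs must share a possible output. That property
passes to products. So all classical channels with no zero-error capacity
are useless for the same reason, and remain useless however they are
combined.

Quantum channels can be useless for different reasons. Smith and
Yard~\cite{SY} obtained positive quantum capacity from two channels that
have none, one with positive partial transpose and the other
antidegradable. Each of these two classes is closed under tensor
products. That closure turns a test on a single use of a channel into a
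statement about arbitrarily many uses, and it also explains why
\emph{superactivation} needs one channel from each class. The search for
other tests of incapacity was taken up in Ref.~\cite{SmithSmolin}, and
new ones have recently been found~\cite{ZhuWang,GPPT}.

Zero-error capacities can be superactivated too. Cubitt, Chen and
Harrow~\cite{CCH} proved this for the zero-error classical capacity
$C_0$. Cubitt and Smith~\cite{CS} then found an extreme form of the
effect, in which two channels with $C_0=0$ have positive joint zero-error
\emph{quantum} capacity $Q_0$. These proofs, however, do not exhibit two
kinds of noise. The two channels come from a random subspace and its
orthogonal complement, and both lack capacity for the same reason: they
avoid a countable union of proper algebraic sets.

It is natural to ask whether some list of classes nevertheless lies
behind these examples. \emph{How many tensor-closed classes of
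zero-capacity channels are needed to cover all channels with $C_0=0$, and
can those classes be described?} As far as we know, this question has not
been considered. Refs.~\cite{CCH,CS} show that at least two classes are
needed. The explicit examples of superactivation in
Refs.~\cite{Duan,ShSh,Sh1,Sh2,Shcherbakov} concern a bounded number of
channel uses, so they do not raise that bound.

Here we answer the question for finite-dimensional channels. The number
of classes needed is countably infinite. For the lower bound, we find
infinitely many channels with eight-dimensional input, any two of which
display the extreme form of superactivation. For the upper bound, we
construct a countable classification using the axiom of choice. We then
show that no explicit construction can replace this one. Already in input
dimension four, there is a circle of channels, all but countably many
with $C_0=0$, of which any tensor-closed Borel test of incapacity accepts
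only a set of measure zero. In particular, no countable list of
tensor-closed semidefinite programming criteria can be complete. The
dimension four is optimal here, since a single class covers all smaller
inputs.

Our proofs build on several earlier ideas. From Refs.~\cite{CCH,CS} we
take the method of proving incapacity by passing algebraically to an
unextendible product basis. From Shirokov~\cite{Sh1,Sh2} we take the idea
of deforming a space of matrices by a phase, so that the phases of
different channels add up on codewords of Greenberger--Horne--Zeilinger
type. Our eight-dimensional family also has the block form of his
examples. He bounds the number of uses below which his deformed channels
cannot send a qubit. We instead deform the span of an unextendible
product basis, which lets us exclude even a classical bit for any number
of uses. Our upper bound is close in spirit to Schmerl's
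theorem~\cite{Schmerl} that one countable partition of Euclidean space
avoids all avoidable rational polynomials at once, though we give a
direct proof. That a colouring problem can depend on the axiom of choice
is familiar from geometric graph theory~\cite{ShelahSoifer,Zapletal}.

Section~\ref{sec:prelim} collects the background we need.
Section~\ref{sec:sufficient} gives conditions under which a set of
channels admits no superactivation, and Section~\ref{sec:existence} uses
them to build a countable classification.
Section~\ref{sec:nonexistence} constructs the two circles of channels and
arrives at our main result, Theorem~\ref{thm:main}. We close in
Section~\ref{sec:conclusions} with some consequences and open questions.


\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum Channels}
Write $\cM_{r,s}$ for the complex $r\times s$ matrices, and
$\cM_d=\cM_{d,d}$. A \emph{channel} is a map $\cE:\cM_{d_A}\to\cM_{d_B}$
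of the form $\cE(\rho)=\sum_k A_k\rho A_k^\dagger$ with
$\sum_k A_k^\dagger A_k=I$. All dimensions are finite. The zero-error
properties of $\cE$ depend only on its \emph{non-commutative
graph}~\cite{Duan,DSW},
\begin{equation}
  S(\cE)=\vspan\{A_j^\dagger A_k\}\subseteq\cM_{d_A},
\end{equation}
which satisfies $S(\cE\ox\cF)=S(\cE)\ox S(\cF)$.

\begin{definition}
  A subspace $S\subseteq\cM_{r,s}$ is \emph{extendible} if there are
  non-zero vectors $a\in\CC^r$ and $b\in\CC^s$ with $a^TMb=0$ for all
  $M\in S$. Otherwise it is \emph{unextendible}. It is \emph{strongly
  unextendible} if $S^{\ox n}$ is unextendible for every $n\geq1$.
\end{definition}

(In Refs.~\cite{CCH,CS} the first two notions are called $1$-extendible
and $1$-unextendible.) For pure inputs $\psi,\varphi$ we have
\begin{equation}\label{eq:overlap}
  \tr[\cE(\psi)\cE(\varphi)]
  =\sum_{j,k}\bigl|\bra{\psi}A_j^\dagger A_k\ket{\varphi}\bigr|^2.
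\end{equation}
So one use of $\cE$ can send a bit without error exactly when $S(\cE)$ is
extendible, and $C_0(\cE)=0$ exactly when $S(\cE)$ is strongly
unextendible. By the Knill--Laflamme conditions~\cite{KL}, one use can
send a qubit without error if there are orthonormal
$\ket{\varphi_0},\ket{\varphi_1}$ such that, for all $M\in S(\cE)$,
\begin{equation}\label{eq:KL}
  \bra{\varphi_0}M\ket{\varphi_1}=0,\quad
  \bra{\varphi_0}M\ket{\varphi_0}=\bra{\varphi_1}M\ket{\varphi_1}.
\end{equation}
If $\cE^{\ox n}$ can do this, then $Q_0(\cE)\geq1/n$.

We will specify channels by their graphs, using a continuous version of
an observation of Duan~\cite{Duan}.

\begin{lemma}\label{lem:realise}
  Let $M_1(x),\dots,M_m(x)\in\cM_d$ be continuous functions on a compact
  space. Suppose that, for each $x$, their span contains $I$ and is
  closed under Hermitian conjugation. Then this span is the graph of a
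  channel that depends continuously on $x$.
\end{lemma}
\begin{IEEEproof}
  Taking real and imaginary parts and rescaling, we may assume the $M_j$
  are Hermitian with $\|M_j\|\leq1$. The matrices $P_j=(I+M_j)/(2m)$ and
  $P_0=I-\sum_{j\geq1}P_j$ are positive semidefinite and sum to $I$. The
  Kraus operators $\sqrt{P_j}\ox\ket{j}$, for $0\leq j\leq m$, are
  continuous in $x$, and give the graph
  $\vspan\{P_j\}=\vspan\{I,M_1,\dots,M_m\}$.
\end{IEEEproof}

A set of rank-one matrices with unextendible span is called an
\emph{unextendible product basis} (UPB). The following fact is Lemma~22
of Ref.~\cite{CCH}.

\begin{lemma}\label{lem:UPB}
  If $S_1$ and $S_2$ are spanned by UPBs, then so is $S_1\ox S_2$. In
  particular, any subspace containing a UPB is strongly unextendible.
\end{lemma}
\begin{IEEEproof}
  The product is spanned by rank-one matrices. Given non-zero $a,b$,
  choose vectors $e,f$ such that $a'=(I\ox e^T)a$ and $b'=(I\ox f^T)b$
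  are non-zero. Some $uv^T\in S_1$ has $(u^Ta')(v^Tb')\neq0$. Then
  $a''=(u^T\ox I)a$ and $b''=(v^T\ox I)b$ are non-zero, so some
  $M\in S_2$ has $a^T(uv^T\ox M)b=(a'')^TMb''\neq0$.
\end{IEEEproof}

\subsection{Algebraic Geometry}
Extendibility is a Zariski-closed condition~\cite{CCH}. We need the
slightly finer statement that it is defined over the integers, which is a
standard piece of elimination theory.

\begin{lemma}\label{lem:elimination}
  For all $r,s,m$ there is a set of polynomials with integer coefficients
  in the entries of $M_1,\dots,M_m\in\cM_{r,s}$, whose common zeros are
  exactly the tuples with extendible span.
\end{lemma}
\begin{IEEEproof}
  Let $J$ be the ideal generated by the bilinear forms $a^TM_jb$, in the
  ring of complex polynomials in the entries of $a$ and $b$. The span is
  unextendible iff every product $a_ib_l$ vanishes on the zero set of
  $J$. By the Nullstellensatz, this holds iff, for some $k\geq1$, the
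  ideal $J$ contains all forms of bidegree $(k,k)$. Equivalently, for
  some $k$ the linear map
  \begin{equation}
    (f_1,\dots,f_m)\mapsto\sum_j f_j\cdot a^TM_jb,
  \end{equation}
  from tuples of forms of bidegree $(k-1,k-1)$ to forms of bidegree
  $(k,k)$, is surjective. In the monomial bases, each matrix element of
  this map is zero or an entry of some $M_j$. The required polynomials
  are therefore, for all $k$, the minors whose size is the dimension of
  the target space.
\end{IEEEproof}

We use two more standard facts. First, the rank-one matrices in
$\cM_{r,s}$ form a projective variety of dimension $r+s-2$, which meets
the intersection of any $r+s-2$ hyperplanes~\cite{Harris}. Hence
\begin{equation}\label{eq:dimension}
  S\subseteq\cM_{r,s}\text{ unextendible}
  \;\Longrightarrow\;\dim S\geq r+s-1.
\end{equation}
Second, if a commutative ring $R$ is integral over a subring $R'$, then
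every homomorphism from $R'$ to an algebraically closed field extends to
$R$~\cite[Ch.~VII, \S3]{Lang}. Subrings and ring homomorphisms are always
taken to be unital.

\subsection{Measure and Category}
The channels with given $d_A$ and $d_B$ form a compact set, and we regard
the space of all channels as the disjoint union of these sets. Any
condition expressed by polynomial inequalities and quantifiers over
finitely many real variables defines a Borel set of channels, and so does
any countable union or intersection of such conditions. Feasibility of
some level of a hierarchy of semidefinite programs, with data polynomial
in the channel, is an example.

Let $\TT=\RR/\ZZ$ be the circle, and let $\DD\subset\TT$ be the dense
subgroup of dyadic rationals. A subset of $\TT$ is \emph{meagre} if it is
a countable union of nowhere dense sets, and has the \emph{Baire
property} if it differs from an open set by a meagre set. We need the
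classical theorems of Steinhaus and Piccard in the following form.

\begin{lemma}\label{lem:Steinhaus}
  Suppose $A\subseteq\TT$ is Lebesgue measurable with positive measure,
  or has the Baire property and is not meagre. Then $A+A$ contains a
  non-empty open arc.
\end{lemma}
\begin{IEEEproof}
  In the first case, the convolution $1_A*1_A$ is continuous, has
  positive integral, and vanishes outside $A+A$. In the second case, $A$
  contains all but a meagre part of some non-empty open arc $U$. For
  $t\in U+U$, both $A$ and $t-A$ contain all but a meagre part of the
  non-empty open set $U\cap(t-U)$. They therefore intersect, so
  $t\in A+A$.
\end{IEEEproof}

We work in the usual set theory ZFC unless we say otherwise. The weaker
theory ZF+DC replaces the axiom of choice by the axiom of dependent
choice. Shelah~\cite{Shelah} proved that, if ZF is consistent, then so is
ZF+DC together with the statement that every set of reals has the Baire
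property.


\section{Sufficient Conditions for Inertness}\label{sec:sufficient}
We first say precisely what counts as one kind of useless channel.

\begin{definition}
  A set $\cK$ of channels is \emph{inert} if
  $C_0(\cE_1\ox\dots\ox\cE_n)=0$ for all $n\geq1$ and all
  $\cE_1,\dots,\cE_n\in\cK$, with repetitions allowed. We write $\cZ_d$
  for the set of channels with $C_0=0$ and input dimension at most $d$,
  and $\cZ_\infty=\bigcup_d\cZ_d$.
\end{definition}

Equivalently, $\cK$ is inert if all the spaces
$S(\cE_1)\ox\dots\ox S(\cE_n)$ are unextendible. A tensor-closed class of
zero-capacity channels is inert. Conversely, the finite products of
members of an inert set form such a class. Our question is therefore how
many inert sets are needed to cover $\cZ_d$. Since subsets of inert sets
are inert, it makes no difference whether we ask for a cover or a
partition.

The set $\cZ_d$ is itself Borel. Indeed, by Eq.~\eqref{eq:overlap} and
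compactness of the set of pure states, the channels that can send a bit
in $n$ uses form a closed set for each $n$.

Our first sufficient condition is that the inputs be small. That
superactivation needs dimension four was already noted by
Duan~\cite{Duan} (see also Ref.~\cite{ShSh}). We include a proof of the
version we need, in which the second factor is arbitrary.

\begin{lemma}\label{lem:qutrit}
  If $S\subseteq\cM_d$ with $d\leq3$ and $S'\subseteq\cM_{d'}$ are
  unextendible, then so is $S\ox S'$. Hence $\cZ_3$ is inert.
\end{lemma}
\begin{IEEEproof}
  Suppose $a^T(M\ox M')b=0$ for all $M\in S$ and $M'\in S'$, with $a,b$
  non-zero. Take Schmidt decompositions $a=\sum_{i=1}^r a_i\ox a_i'$ and
  $b=\sum_{j=1}^s b_j\ox b_j'$, so that $1\leq r,s\leq3$. The matrices
  $(a_i^TMb_j)_{ij}$ with $M\in S$ form a subspace $U\subseteq\cM_{r,s}$,
  and the primed data give a subspace $U'$ in the same way. Both are
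  unextendible, because Schmidt vectors are linearly independent.

  By assumption, $U$ and $U'$ annihilate each other under the
  non-degenerate pairing $\sum_{ij}N_{ij}N'_{ij}$. So
  Eq.~\eqref{eq:dimension} gives $2(r+s-1)\leq rs$, that is,
  $(r-2)(s-2)\geq2$. This is impossible. The last claim follows by
  induction on the number of factors.
\end{IEEEproof}

Our second condition works in every dimension. By a \emph{list over $R$}
we mean a finite sequence $L$ of matrices of a common size with entries
in a subring $R\subseteq\CC$. We write $\langle L\rangle$ for its complex
span. If $\phi:R\to\CC$ is a ring homomorphism, $\phi(L)$ denotes the
list obtained by applying $\phi$ to every entry. We do not assume that
$\phi$ is continuous, or that it respects complex conjugation.

\begin{lemma}\label{lem:specialise}
  Let $L_1,\dots,L_n$ be lists over $R$, and let $\phi:R\to\CC$ be a ring
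  homomorphism. If $\bigotimes_i\langle\phi(L_i)\rangle$ is unextendible,
  then so is $\bigotimes_i\langle L_i\rangle$.
\end{lemma}
\begin{IEEEproof}
  Let $L$ be the list of all products $M_1\ox\dots\ox M_n$ with $M_i$
  taken from $L_i$. The two spaces in the statement are
  $\langle\phi(L)\rangle$ and $\langle L\rangle$. If $\langle L\rangle$
  is extendible, then every polynomial $p$ of Lemma~\ref{lem:elimination}
  vanishes at $L$. As $p$ has integer coefficients,
  $p(\phi(L))=\phi(p(L))=0$. So $\langle\phi(L)\rangle$ is extendible as
  well.
\end{IEEEproof}

When all the lists have the same image, a product of different channels
is reduced to a power of a single subspace.

\begin{theorem}\label{thm:sufficient}
  Let $\phi:R\to\CC$ be a ring homomorphism, and let $L_0$ be a list with
  strongly unextendible span. Then the set of channels whose graph is
  spanned by some list $L$ over $R$ with $\phi(L)=L_0$ is inert.
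\end{theorem}
\begin{IEEEproof}
  For any $n$ such channels, with lists $L_1,\dots,L_n$, the space
  $\bigotimes_i\langle\phi(L_i)\rangle=\langle L_0\rangle^{\ox n}$ is
  unextendible. Now apply Lemma~\ref{lem:specialise}.
\end{IEEEproof}


\section{Existence of a Countable Classification}\label{sec:existence}
To cover $\cZ_\infty$ by countably many of the sets in
Theorem~\ref{thm:sufficient}, we need countably many homomorphisms with
two competing properties. Their images must be countable, so that only
countably many lists $L_0$ arise. Yet each individual channel must
survive one of them without acquiring any new algebraic relation. The
next lemma provides both.

\begin{lemma}\label{lem:places}
  There are a countable subfield $\Omega\subset\CC$, subrings
  $R_1,R_2,\dots$ of $\CC$, and ring homomorphisms $\phi_n:R_n\to\Omega$,
  such that every finitely generated subfield of $\CC$ is contained in
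  some $R_n$.
\end{lemma}
\begin{IEEEproof}
  Choose a transcendence basis $B$ of $\CC$ over $\QQ$, and distinct
  elements $\tau_1,\tau_2,\dots$ of $B$. Let $\Omega$ be the algebraic
  closure of $\QQ(\tau_1,\tau_2,\dots)$ in $\CC$. It is countable.

  For each $n$, tile the complex plane by half-open squares of side
  $2^{-n}$, and number the squares $1,2,\dots$. Since $\QQ[B]$ is a
  polynomial ring, there is a homomorphism $\phi_n:\QQ[B]\to\Omega$
  sending $b\in B$ to $\tau_k$ whenever $b$ lies in the $k$th square. It
  extends to the ring
  \begin{equation}
    R_n'=\{f/g : f,g\in\QQ[B],\ \phi_n(g)\neq0\}.
  \end{equation}
  Let $R_n$ be the integral closure of $R_n'$ in $\CC$. Because $\Omega$
  is algebraically closed, $\phi_n$ extends further to $R_n$. Fix one
  such extension.

  Let $K\subset\CC$ be a finitely generated field. Every element of $K$
  is algebraic over $\QQ(B_0)$ for one finite set $B_0\subset B$. For
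  large $n$, the points of $B_0$ lie in different squares. Then $\phi_n$
  maps them to algebraically independent numbers, so it is injective on
  $\QQ[B_0]$, and $\QQ(B_0)\subseteq R_n'$. An element that is algebraic
  over a field is integral over it. Hence $K\subseteq R_n$.
\end{IEEEproof}

\begin{theorem}\label{thm:countable}
  $\cZ_\infty$ is a union of countably many inert sets.
\end{theorem}
\begin{IEEEproof}
  For each $\cE\in\cZ_\infty$, choose a list $L$ spanning $S(\cE)$. Let
  $K$ be the field generated by its entries, and choose $n$ with
  $K\subseteq R_n$. Give $\cE$ the label $(n,\phi_n(L))$. Since $\Omega$
  is countable, there are only countably many labels.

  Fix a label $(n,L_0)$ that occurs, say for a channel $\cE$ with list
  $L$ and field $K$. We claim that $\langle L_0\rangle$ is strongly
  unextendible. A ring homomorphism from a field to $\CC$ is injective,
  so the restriction of $\phi_n$ to $K$ has an inverse
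  $\chi:\phi_n(K)\to K$. The list $L_0$ is defined over $\phi_n(K)$, and
  $\langle\chi(L_0)\rangle=S(\cE)$ is strongly unextendible. The claim
  follows from Lemma~\ref{lem:specialise}, applied to $\chi$ and any
  number of copies of $L_0$.

  Theorem~\ref{thm:sufficient}, applied to $\phi_n$ and $L_0$, now shows
  that the channels with this label form an inert set.
\end{IEEEproof}

The space $\langle L_0\rangle$ need not be closed under Hermitian
conjugation. The common reason why the members of a class are useless may
thus be a subspace that is not the graph of any channel.

\begin{corollary}\label{cor:uncountable}
  Every uncountable subset of $\cZ_\infty$ has an uncountable inert
  subset. In particular, a set of zero-capacity channels in which every
  two distinct members have positive joint $C_0$ is at most countable.
\end{corollary}
\begin{IEEEproof}
  One of the countably many sets of Theorem~\ref{thm:countable} must meet
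  the given set in uncountably many points.
\end{IEEEproof}


\section{Non-Existence of a Measurable Classification}
\label{sec:nonexistence}
We now show that the classification can be made neither finite nor Borel.
We use two families of $4\times4$ matrices, with rows and columns indexed
by the subset $\{0,1,2,4\}$ of $\ZZ_7$. For $c=(c_0,\dots,c_6)\in\CC^7$
and $|z|=1$, let
\begin{equation}\label{eq:T}
  T_z(c)=\begin{pmatrix}
    zc_0 & c_6 & c_5 & c_3\\
    c_1 & zc_0 & c_6 & c_4\\
    c_2 & c_1 & c_0 & c_5\\
    c_4 & c_3 & c_2 & c_0
  \end{pmatrix}
\end{equation}
and
\begin{equation}\label{eq:H}
  H_z(c)=\begin{pmatrix}
    c_0 & c_1 & c_2 & c_4\\
    c_1 & c_2 & c_3 & c_5\\
    c_2 & zc_3 & c_4 & c_6\\
    c_4 & c_5 & c_6 & c_1
  \end{pmatrix}.
\end{equation}
Apart from the factors of $z$, the $(i,j)$ entries are $c_{i-j}$ and
$c_{i+j}$ respectively. Write $T_z$ and $H_z$ for the seven-dimensional
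spaces obtained as $c$ varies, and define $S_z\subset\cM_8$ to consist of
the block matrices
\begin{equation}\label{eq:S}
  \begin{pmatrix}A&B\\C&A\end{pmatrix},\qquad
  A\in\cM_4,\ B\in T_z,\ C\in T_{1/z}.
\end{equation}

We have $T_z^\dagger=T_{\bar z}=T_{1/z}$, so $S_z$ is closed under
Hermitian conjugation, and it contains $I$. The space $H_z$ is also
closed under conjugation, since $H_z(c)^\dagger=H_z(c')$ with
$c'_3=\overline{zc_3}$ and $c'_k=\overline{c_k}$ for $k\neq3$. For every
$z$ it contains
\begin{equation}
  G=\begin{pmatrix}4&1&1&1\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix},
\end{equation}
which is positive definite because the Schur complement of its lower
$3\times3$ block is $4-3=1$. Lemma~\ref{lem:realise} therefore gives
continuous families of channels $\cE_x$ and $\cF_x$, for $x\in\TT$, with
\begin{equation}\label{eq:families}
  S(\cE_x)=S_z,\qquad S(\cF_x)=G^{-1/2}H_zG^{-1/2},
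\end{equation}
where $z=e^{2\pi ix}$. Their input dimensions are eight and four. The
invertible factors $G^{-1/2}$ do not affect the extendibility of any
tensor product, so we may work with $H_z$ in place of $S(\cF_x)$.

We begin with the undeformed spaces.

\begin{lemma}\label{lem:undeformed}
  $S_1$ and $H_1$ are strongly unextendible.
\end{lemma}
\begin{IEEEproof}
  Let $\omega=e^{2\pi i/7}$ and
  $u_k=(1,\omega^k,\omega^{2k},\omega^{4k})^T$ for $k\in\ZZ_7$. A
  non-zero vector $a$ has $a^Tu_k=0$ for at most three values of $k$.
  Otherwise, the non-zero polynomial $a_0+a_1t+a_2t^2+a_4t^4$ would
  vanish at four distinct seventh roots of unity. It would then have
  degree four and no cubic term, so those four roots would sum to zero.
  But the only rational linear relations among
  $1,\omega,\dots,\omega^6$ are the multiples of
  $1+\omega+\dots+\omega^6=0$.

  By Fourier inversion, the seven matrices $u_ku_{-k}^T$ span $T_1$, and
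  the seven matrices $u_ku_k^T$ span $H_1$. For non-zero $a,b$ and either
  choice of sign, $(a^Tu_k)(u_{\pm k}^Tb)$ vanishes for at most six
  values of $k$. So $T_1$ and $H_1$ are spanned by UPBs.

  Let $W\subset\cM_2$ be the space of matrices with equal diagonal
  entries. It is spanned by the three matrices
  $(1,\eta)^T(1,\eta^{-1})$ with $\eta^3=1$. These form a UPB, because a
  non-zero vector on either side annihilates at most one of them. Since
  $S_1\supseteq W\ox T_1$, both claims follow from Lemma~\ref{lem:UPB}.
\end{IEEEproof}

\begin{lemma}\label{lem:generic}
  Let $Y\subset\TT$ be such that the numbers $e^{2\pi iy}$, $y\in Y$, are
  algebraically independent over $\QQ$. Then $\{\cE_y:y\in Y\}$ and
  $\{\cF_y:y\in Y\}$ are inert.
\end{lemma}
\begin{IEEEproof}
  The ring $R$ generated over $\QQ$ by these numbers and their inverses
  is a Laurent polynomial ring. So there is a homomorphism
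  $\phi:R\to\CC$ sending each of them to $1$. Setting one free parameter
  at a time equal to $1$, and the rest to $0$, gives lists spanning $S_z$
  and $H_z$ with entries in $\{0,1,z,1/z\}$. For $z=e^{2\pi iy}$ with
  $y\in Y$, the map $\phi$ sends these to the corresponding lists for
  $S_1$ and $H_1$. The result follows from Lemmas~\ref{lem:specialise}
  and~\ref{lem:undeformed}.
\end{IEEEproof}

In particular, $C_0(\cE_x)=C_0(\cF_x)=0$ for every $x$ in
\begin{equation}
  X=\{x\in\TT : e^{2\pi ix}\text{ is transcendental}\}.
\end{equation}
The complement of $X$ is countable, and $X+\DD=X$. On the other hand, a
single relation among the parameters can create capacity. The codewords
in the next proof follow the pattern of Ref.~\cite[Theorem~1B]{Sh1}.

\begin{lemma}\label{lem:code}
  Let $x_1,\dots,x_n\in\TT$.
  \begin{enumerate}
  \item If $\sum_jx_j=1/2$ in $\TT$, then one use of
    $\bigotimes_j\cF_{x_j}$ can send a bit without error.
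  \item If $\sum_j\epsilon_jx_j=1/2$ in $\TT$ for some signs
    $\epsilon_j=\pm1$, then one use of $\bigotimes_j\cE_{x_j}$ can send a
    qubit without error.
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  Let $z_j=e^{2\pi ix_j}$, and let $\circ$ denote the entrywise product
  of matrices. From Eqs.~\eqref{eq:T} and~\eqref{eq:H},
  \begin{equation}\label{eq:closure}
    T_z\circ T_w\subseteq T_{zw},\qquad H_z\circ H_w\subseteq H_{zw}.
  \end{equation}
  For $a\in\CC^4$, put $\hat a=\sum_ia_i\ket{i}^{\ox n}$. Then
  \begin{equation}\label{eq:GHZ}
    \hat a^T(N_1\ox\dots\ox N_n)\,\hat b=a^T(N_1\circ\dots\circ N_n)\,b.
  \end{equation}

  For the first claim, take $a=(0,1,-1,-1)^T$ and $b=(1,1,-1,1)^T$. We
  compute
  \begin{align}
    a^TH_z(c)\,b
    &=(c_1+c_2-c_3+c_5)\notag\\
    &\quad-(c_2+zc_3-c_4+c_6)\notag\\
    &\quad-(c_4+c_5-c_6+c_1)\notag\\
    &=-(1+z)c_3.
  \end{align}
  If $N_j\in H_{z_j}$, then $N_1\circ\dots\circ N_n\in H_{-1}$ by
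  Eq.~\eqref{eq:closure}, and Eq.~\eqref{eq:GHZ} vanishes. Thus
  $\bigotimes_jH_{z_j}$ is extendible.

  For the second claim, take $v=(-1,1,1,1)^T$. Each of $c_1,\dots,c_6$
  appears twice in Eq.~\eqref{eq:T}, exactly once in the first row or
  column. These contributions cancel in $v^TT_z(c)\,v$, leaving
  \begin{equation}\label{eq:vTv}
    v^TT_z(c)\,v=2(1+z)c_0.
  \end{equation}
  Regard the joint input space as $(\CC^2)^{\ox n}\ox(\CC^4)^{\ox n}$,
  where the qubits index the blocks in Eq.~\eqref{eq:S}. Let $s$ be the
  bit string with $s_j=(1-\epsilon_j)/2$, and let $\bar s$ be its
  complement. The vectors
  \begin{equation}
    \ket{\varphi_0}=\tfrac12\ket{s}\ox\hat v,\qquad
    \ket{\varphi_1}=\tfrac12\ket{\bar s}\ox\hat v
  \end{equation}
  are orthonormal. It suffices to check Eq.~\eqref{eq:KL} for
  $M=\bigotimes_jM_j$, where $M_j\in S_{z_j}$ has blocks $A_j,B_j,C_j$.
  Both diagonal matrix elements equal
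  $\frac14\hat v^T(\bigotimes_jA_j)\hat v$. By Eq.~\eqref{eq:GHZ}, the
  off-diagonal one is
  \begin{equation}
    \bra{\varphi_0}M\ket{\varphi_1}
    =\tfrac14\,v^T(N_1\circ\dots\circ N_n)\,v,
  \end{equation}
  where $N_j=B_j$ if $\epsilon_j=1$ and $N_j=C_j$ if $\epsilon_j=-1$. In
  both cases $N_j\in T_{w_j}$ with $w_j=z_j^{\epsilon_j}$. Since
  $\prod_jw_j=-1$, the entrywise product lies in $T_{-1}$, and the matrix
  element vanishes by Eq.~\eqref{eq:vTv}.
\end{IEEEproof}

\begin{corollary}\label{cor:dyadic}
  If $x+y\in\DD\setminus\{0\}$, then $C_0(\cF_x\ox\cF_y)>0$. If $x+y$ or
  $x-y$ lies in $\DD\setminus\{0\}$, then $Q_0(\cE_x\ox\cE_y)>0$.
\end{corollary}
\begin{IEEEproof}
  A non-zero $q\in\DD$ has the form $p/2^k$ with $p$ odd and $k\geq1$. So
  $nq=1/2$ in $\TT$ for $n=2^{k-1}$. Apply Lemma~\ref{lem:code} to $n$
  copies of each of the two channels.
\end{IEEEproof}

Thus, for $x\in X$, the channel $\cE_x$ is superactivated by arbitrarily
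small perturbations of itself. Moreover, any two distinct channels
indexed by the coset $x+\DD$ superactivate each other in the extreme
sense of Ref.~\cite{CS}.

This is the setting of Vitali's construction of a non-measurable set.
Suppose inert sets $\cK_1,\cK_2,\dots$ cover $\cZ_8$, and for $x\in X$
let $\nu(x)$ be the least $n$ with $\cE_x\in\cK_n$. By
Corollary~\ref{cor:dyadic}, $\nu$ is injective on each coset of $\DD$ in
$X$. Taking the point where $\nu$ is smallest in each coset gives a
\emph{Vitali set}, that is, a set with exactly one point from each of
these cosets. The next lemma gives a non-measurability statement that
also holds in dimension four.

\begin{lemma}\label{lem:null}
  Let $\cK$ be inert, and let $A$ be either $\{x:\cE_x\in\cK\}$ or
  $\{x:\cF_x\in\cK\}$. If $A$ is Lebesgue measurable, it has measure
  zero. If $A$ has the Baire property, it is meagre.
\end{lemma}
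\begin{IEEEproof}
  Otherwise, by Lemma~\ref{lem:Steinhaus}, $A+A$ contains an open arc,
  and hence a non-zero element of $\DD$. By Corollary~\ref{cor:dyadic},
  a product of two members of $\cK$ then has positive zero-error
  capacity.
\end{IEEEproof}

Together with Theorem~\ref{thm:countable}, this answers our question.

\begin{theorem}\label{thm:main}
  The sets $\cZ_d$ of finite-dimensional channels with no zero-error
  classical capacity have the following properties.
  \begin{enumerate}
  \item For $8\leq d\leq\infty$, the least number of inert sets covering
    $\cZ_d$ is $\aleph_0$. There is an infinite subset of $\cZ_8$ in
    which every two distinct channels have positive joint zero-error
    quantum capacity, but $\cZ_\infty$ has no uncountable such subset.
  \item $\cZ_d$ can be covered by countably many inert Borel sets if and
    only if $d\leq3$, in which case one set suffices. The union of any
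    countably many inert Borel sets omits $\cF_x\in\cZ_4$ for almost
    every $x$.
  \item If ZF is consistent, then for each $4\leq d\leq\infty$ the
    statement that $\cZ_d$ is a union of countably many inert sets can be
    neither proved nor refuted in ZF+DC.
  \end{enumerate}
\end{theorem}
\begin{IEEEproof}
  For the first part, fix $x\in X$. The channels $\cE_y$ with
  $y\in x+\DD$ lie in $\cZ_8$ by Lemma~\ref{lem:generic}, and any two
  with different parameters have positive joint $Q_0$ by
  Corollary~\ref{cor:dyadic}. They are therefore distinct, and no inert
  set contains two of them. The upper bounds are
  Theorem~\ref{thm:countable} and Corollary~\ref{cor:uncountable}.

  For the second part, $\cZ_d$ is Borel, and for $d\leq3$ it is inert by
  Lemma~\ref{lem:qutrit}. Now take any countably many inert Borel sets.
  Their preimages under the continuous map $x\mapsto\cF_x$ are Borel, so
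  have measure zero by Lemma~\ref{lem:null}. The union of these preimages
  has measure zero too, whereas $\cF_x\in\cZ_4$ for all $x$ in the
  full-measure set $X$.

  For the third part, the statement is a theorem of ZFC by
  Theorem~\ref{thm:countable}. ZFC is consistent if ZF is, so ZF+DC
  cannot refute it. In the other direction, the construction of $\cF_x$
  and the proofs of Lemmas~\ref{lem:generic} and~\ref{lem:null} are valid
  in ZF+DC. In particular, they do not use Section~\ref{sec:existence}.
  Work in Shelah's model, where every subset of $\TT$ has the Baire
  property. If countably many inert sets covered $\cZ_d$ there, their
  preimages under $x\mapsto\cF_x$ would all be meagre, and would cover
  $X$. As $\TT\setminus X$ is countable, $\TT$ would be meagre,
  contradicting the Baire category theorem.
\end{IEEEproof}

One might instead count kinds of channel by counting the \emph{maximal}
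inert sets. Although countably many of them cover $\cZ_\infty$, their
total number is as large as it could be. Write $\mathfrak{c}$ for the
cardinality of the continuum.

\begin{corollary}
  There are exactly $2^{\mathfrak{c}}$ maximal inert sets.
\end{corollary}
\begin{IEEEproof}
  There are $\mathfrak{c}$ channels, which gives the upper bound. A
  maximal algebraically independent subset of the unit circle has
  cardinality $\mathfrak{c}$. Let $Y\subset\TT$ be the corresponding set
  of parameters. Changing signs preserves algebraic independence, so by
  Lemma~\ref{lem:generic} the set
  \begin{equation}
    \{\cE_y:y\in Y'\}\cup\{\cE_{y+1/2}:y\in Y\setminus Y'\}
  \end{equation}
  is inert for every $Y'\subseteq Y$. By Zorn's lemma it lies in a
  maximal inert set. Different choices of $Y'$ give different maximal
  sets, because $\cE_y\ox\cE_{y+1/2}$ has positive capacity.
\end{IEEEproof}


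\section{Conclusions}\label{sec:conclusions}
Superactivation is usually attributed to a difference in kind between two
channels. For the zero-error classical capacity, we have shown that this
picture is correct in an abstract sense. Countably many kinds account for
all useless finite-dimensional channels, and channels of the same kind
never help each other. But from input dimension four onwards, no such
list of kinds can consist of Borel sets.

This sheds some light on the method of Refs.~\cite{CCH,CS}. One might
have hoped to replace their genericity argument by a complete list of
explicit tensor-closed tests, modelled on the partial transpose
criterion. Theorem~\ref{thm:main} shows that every countable list of this
sort fails on almost all of the channels $\cF_x$, whilst a genericity
argument handles all but countably many of them.

The phenomenon has no counterpart for classical channels, where one class
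suffices. Nor can it occur for the usual quantum or private capacities.
Those capacities are continuous~\cite{LeungSmith}, so the closure of a
set that is inert for one of them is again inert. If countably many
classes suffice there, then countably many closed classes do.

Three questions remain open. We do not know whether finitely many inert
sets can cover $\cZ_d$ when $4\leq d\leq7$. We have not determined for
which algebraic values of $e^{2\pi ix}$ the channels $\cE_x$ and $\cF_x$
have zero capacity, although both behaviours occur: the capacity vanishes
at $x=0$ and is positive at every other point of $\DD$. Finally, one can
ask for a classification of the larger set of channels with $Q_0=0$. Our
lower bounds carry over through the channels $\cE_x$. Our upper bound
does not, because the Knill--Laflamme conditions involve each codeword
together with its complex conjugate, and so are not preserved by
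arbitrary ring homomorphisms.


\end{document}
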